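# $m\times n$ Zero-Sum Games with Commitments and Repeated Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite zero-sum games in which: (1) a leader publicly commits to a mixed strategy; (2) the action drawn from that strategy is sent $k$ times through an arbitrary channel; and (3) a follower replies knowing the commitment and the $k$ outputs. As $k$ grows, the equilibrium payoff rises to a limit, which is the Stackelberg payoff in pure strategies whenever the channel distinguishes the leader's actions. The main result is a single-letter formula for the exact exponent of the distance to this limit. It holds for every payoff matrix and every channel. For finite output alphabets, the logarithm of the distance is determined up to $O(\sqrt k)$, and for generic games up to $O(1)$. The exponent is in general not a Chernoff information, and it can exceed all relative entropies between the output distributions by an arbitrarily large factor. Finally, a necessary and sufficient condition is given for the limit to be reached with finitely many observations.

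## I. Introduction

In a zero-sum game (ZSG), a leader loses nothing by revealing its mixed strategy: the payoff remains that of the Nash equilibrium (NE). Revealing the realized action moves the payoff to that of the Stackelberg equilibrium (SE) in pure strategies. Noisy observations of the action place the payoff between these two numbers. The question studied here is where it lies, for games of any size and channels of any kind.

### A. Previous Works

Imperfect observation of a first mover was studied by Wallmeier [3] and Bagwell [4]. The present model is due to Sun, Perlaza and Jean-Marie [1]. For $2\times2$ games and one use of a binary channel, their Theorem 2 gives the equilibrium payoff: it is attained at one of two commitments that make the follower indifferent, or at a pure strategy. They also show that a noiseless channel suffices to reach the SE payoff in pure strategies. Athanasakos and Perlaza [2] extend existence and the NE and SE bounds to larger games and to channels with densities. They observe numerically that the upper bound is approached as Gaussian noise vanishes. Neither paper gives a rate.

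The model is also a statistical decision problem in the sense of Wald [5]. Exponential rates for the minimax risk go back to Krafft and Puri [6] and Torgersen [7]. Building on [8], Park and Lee [9] recently showed that, for any finite loss matrix, the exponent of the Bayes regret is a minimum of multivariate Chernoff informations.

Regret compares each column of the payoff matrix with its own maximum. The game compares all columns with the *smallest* column maximum, so the follower can give up payoff in some columns to protect others. Regret exponents therefore settle the present problem when all column maxima coincide, but not in general. For a $2\times2$ game with unequal column maxima and no saddle point, the problem is a Neyman–Pearson test and Stein's lemma applies. A Stein-type rate also arises in the moral hazard model of [10].

### B. Contributions

The main contribution is Theorem 2, which gives the exact exponent of the equilibrium payoff for all $m\times n$ games and all channels. Ties among payoffs, indistinguishable actions, unequal supports and infinite divergences are all allowed. Its proof rests on Lemma 1, which shows that the follower can produce prescribed exponentially small action probabilities exactly. Corollary 1 and Theorem 3 give closed forms in nondegenerate cases. Theorem 4 characterizes the games and channels for which the upper bound is reached at some finite $k$.

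These results concern large $k$. For fixed $k$, Theorem 1 extends the description in [1] by standard arguments.

## II. Game Formulation

Let $u=(u_{i,j})$ be a real $m\times n$ matrix. Player 1, the follower, chooses $i\in[m]=\{1,\dots,m\}$ and maximizes. Player 2, the leader, chooses $j\in[n]$ and minimizes.

A channel is a tuple $W=(W_1,\dots,W_n)$ of probability measures on a measurable space $\mathcal Y$. Let $w_j$ be the density of $W_j$ with respect to $\mu=\frac1n\sum_jW_j$. A superscript $k$ denotes a $k$-fold product.

The game $\mathcal G(u,W^k)$ has three stages. First, Player 2 announces $P\in\Delta([n])$. Next, an action $j$ is drawn from $P$, and Player 1 observes $y\in\mathcal Y^k$ drawn from $W_j^k$. Last, Player 1 plays $i$ with probability $\delta(i|y)$. The expected payoff is
$$v(\delta,P)=\sum_{i,j}u_{i,j}P(j)\int\delta(i|y)\,dW_j^k(y).$$
The game in [1] is the case $m=n=|\mathcal Y|=2$ and $k=1$.

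### A. Equilibrium

A best response to $P$ yields
$$\hat v(P)=\max_\delta v(\delta,P)=\int\max_i\sum_ju_{i,j}P(j)w_j^k(y)\,d\mu^k(y).$$

**Definition 1 (Equilibrium [1]).** A pair $(\delta,P)$ is an equilibrium if $P$ minimizes $\hat v$ and $v(\delta,P)=\hat v(P)$.

The equilibrium payoff is denoted by $V_k=\min_P\hat v(P)$.

## III. Preliminaries

Let $v_{\rm N}$ be the NE payoff of $u$, and let $v_{\rm S}=\min_j\max_iu_{i,j}$.

Label the leader's actions so that $W_1,\dots,W_r$ are the distinct measures in $W$. For $c\in[r]$, let $\mathcal C_c=\{j:W_j=W_c\}$. Define
$$\bar v=\min_{c\in[r]}\ \max_{x\in\Delta([m])}\ \min_{j\in\mathcal C_c}\sum_ix_iu_{i,j},\qquad g_k=\bar v-V_k .$$
Then $\bar v\le v_{\rm S}$, with equality if $r=n$. The polytope
$$\Pi_c=\Big\{x\in\Delta([m]):\sum_ix_iu_{i,j}\ge\bar v\ \text{ for all }j\in\mathcal C_c\Big\}$$
is nonempty. Let $\mathcal S_c$ be the family of supports of its points. By convexity, $\mathcal S_c$ is closed under unions.

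A strategy $\delta$ induces the $r\times m$ stochastic matrix $p_{c,i}=\int\delta(i|y)\,dW_c^k$. The set of induced matrices is denoted by $\mathcal M_k$.

Let $D(\cdot\|\cdot)$ be the relative entropy in nats. For $t\in[0,\infty)^{r\times m}$ and a probability measure $Q$ on $\mathcal Y$, let
$$\mathcal A_t(Q)=\{i\in[m]:t_{c,i}\le D(Q\|W_c)\text{ for all }c\in[r]\}.$$

**Definition 2 (Exponent of the Game).** Given $R\in(0,\infty)$, a matrix $t\in[0,R]^{r\times m}$ is *$R$-admissible* if:

- **(A1)** $\mathcal A_t(Q)\ne\emptyset$ for all $Q$;
- **(A2)** for all $c$ and $i$,
$$t_{c,i}=\inf_Q\Big\{D(Q\|W_c)+\max_{d\in[r]}\big(t_{d,i}-D(Q\|W_d)\big)^+\Big\};$$
- **(A3)** $\{i:t_{c,i}\le s\}\in\mathcal S_c$ for all $c$ and all $s\in[0,R)$;
- **(A4)** for all $c$, some member of $\mathcal S_c$ is a subset of $\mathcal A_t(W_c)$.

The exponent of the game is
$$E(u,W)=\sup\{R:\text{an }R\text{-admissible matrix exists}\}.$$

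The entry $t_{c,i}$ represents the exponent of $p_{c,i}$. Condition (A1) says that some action is available for every empirical distribution of the outputs. It is the covering condition of multiple hypothesis testing [11].

Condition (A2) says that an action can be played *as often* as prescribed against one class while remaining rare against the others. For two classes, it is the strong converse trade-off of [12].

Condition (A3) says that, at each exponential scale below $R$, losses can be offset by gains. Chains of supports of this kind appear in tropical geometry [13]. Condition (A4) concerns the actions played with nonvanishing probability, and is redundant when $\mathcal Y$ is finite.

A matrix $t$ is called *regular* if $t_{c,i}=0$ implies $i\in\mathcal A_t(W_c)$.

## IV. Main Results

### A. Characterization of the Equilibria

The following theorem describes the game for fixed $k$.

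**Theorem 1 (Existence).** The game $\mathcal G(u,W^k)$ has an equilibrium, and
$$V_k=\max_{p\in\mathcal M_k}\ \min_{c\in[r]}\ \min_{j\in\mathcal C_c}\sum_ip_{c,i}u_{i,j}.\tag{1}$$
Moreover, $v_{\rm N}\le V_k\le V_{k+1}\le\bar v$. If $\mathcal Y$ is finite, some optimal commitment is the unique solution of $\sum_jP(j)=1$ together with $n-1$ equations, each of the form
$$P(j)=0\qquad\text{or}\qquad\sum_j(u_{i,j}-u_{i',j})W_j^k(y)P(j)=0.\tag{2}$$

*Proof:* See Appendix B.

In the setting of [1], the candidates in (2) are the pure strategies and the two indifference commitments of [1, Theorem 2]. In general, their number grows with $k$. The following theorem describes the payoff through a single problem that does not involve $k$.

**Theorem 2 (Equilibrium Payoff).** For every matrix $u$ and every channel $W$, it holds that $E(u,W)\in(0,\infty]$ and, with $\log0=-\infty$,
$$\lim_{k\to\infty}-\frac1k\log(\bar v-V_k)=E(u,W).\tag{3}$$
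If $\mathcal Y$ is finite, then either $E(u,W)<\infty$ and
$$V_k=\bar v-\exp\big(-kE(u,W)+O(\sqrt k)\big),\tag{4}$$
or $E(u,W)=\infty$ and $V_k=\bar v$ for all large $k$.

*Proof:* See Appendix C.

The exponent depends on the payoffs only through the families $\mathcal S_c$. In particular, when $r=n$, it depends on them only through the signs of $u_{i,j}-v_{\rm S}$.

A closed form is available when certain ties are absent. Let $\mathcal J^\star=\{j:\max_iu_{i,j}=v_{\rm S}\}$ and, with $\min\emptyset=\infty$, let
$$\Gamma_i(Q)=\min\{D(Q\|W_l):l\in\mathcal J^\star,\ u_{i,l}<v_{\rm S}\}.$$

**Corollary 1.** If $r=n$ and no column outside $\mathcal J^\star$ has an entry equal to $v_{\rm S}$, then
$$E(u,W)=\min\Big\{\inf_Q\max_i\Gamma_i(Q),\ \ \min_{j\notin\mathcal J^\star}\ \max_{i:\,u_{i,j}>v_{\rm S}}\Gamma_i(W_j)\Big\}.\tag{5}$$

*Proof:* See Appendix D.

If $\mathcal J^\star=[n]$, the second term is absent. In that case $g_k$ is the minimax regret, which is within a factor $n$ of the Bayes regret under the uniform prior, so (5) is the exponent of [9]. Section V shows that the assumption on ties cannot be dropped.

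For generic games, $g_k$ can be determined up to a constant factor. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Generic Games).** Let $u$ have distinct entries, with $v_{\rm N}<v_{\rm S}=u_{i^\star,j^\star}$. Let $\mathcal Y$ be finite, and let $W_1,\dots,W_n$ be distinct and of full support. For $j\in\mathcal J=\{j:u_{i^\star,j}<v_{\rm S}\}$, let $D_j$ and $\sigma_j^2$ be the mean and variance of $\log(w_j/w_{j^\star})$ under $W_j$, and let
$$\alpha_j=\frac{v_{\rm S}-u_{i^\star,j}}{\max_iu_{i,j}-u_{i^\star,j}}\in(0,1).$$
Then
$$\log(v_{\rm S}-V_k)=\max_{j\in\mathcal J}\Big\{-kD_j+\sqrt k\,\sigma_j\Phi^{-1}(\alpha_j)\Big\}-\frac12\log k+O(1).$$

*Proof:* See Appendix E.

Since $\sigma_j>0$, the order $\sqrt k$ in (4) cannot be reduced in general.

### B. The Set of Responses of Player 1

Upper bounds on error probabilities do not suffice to prove Theorem 2. The follower may need a rare action to offset the loss caused by another rare action, and $\Pi_c$ may impose exact ratios between their probabilities. The following lemma provides this control.

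**Lemma 1.** Let $t$ be regular and satisfy (A1) and (A2). Let $\varepsilon_k\in(0,\frac12]$ be constant in $k$ or, if $\mathcal Y$ is finite, any sequence with $k\varepsilon_k^2\to\infty$. Then, for each $L\ge1$ and all large $k$, the set $\mathcal M_k$ contains every stochastic matrix $x$ such that
$$L^{-1}\le x_{c,i}\,e^{k(1-\varepsilon_k)t_{c,i}}\le L\quad\text{for all }c,i.\tag{6}$$

*Proof:* See Appendix F.

Lemma 1 states that $x$ is a degraded version of $W^k$. Large-sample comparisons such as [14] take the target to be another product channel. Here, the target has a fixed alphabet and exponentially small entries.

### C. Relevance of Noisy Observations

By Theorems 1 and 2, observations are useless for every $k$ if and only if $\bar v=v_{\rm N}$. The following theorem describes the opposite extreme, in which the noise eventually costs the follower nothing.

**Theorem 4.** For every $u$ and $W$, the following are equivalent.

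- (a) $V_k=\bar v$ for some $k$, and hence for all larger $k$.
- (b) There exist sets $S_c\in\mathcal S_c$, $c\in[r]$, such that $S_c\subseteq S_d$ whenever $W_c\ll W_d$, and $\bigcap_{c:\,w_c(y)>0}S_c\ne\emptyset$ for $\mu$-almost all $y\in\mathcal Y$.

If $\mathcal Y$ is finite, both are equivalent to $E(u,W)=\infty$.

*Proof:* See Appendix G.

For mutually absolutely continuous output distributions, as in [2], condition (b) reduces to $\bigcap_c\mathcal S_c\ne\emptyset$.

## V. Examples

**A binary game.** Consider the matrix $u=(-8,6;\,2,-2)$ and the binary symmetric channel with crossover probability $0.1$, both taken from [1]. Here $v_{\rm S}=2$, $\mathcal J=\{2\}$ and $\alpha_2=\frac12$. Theorem 3 gives
$$V_k=2-\Theta\big(k^{-1/2}\,9^{-0.8k}\big).$$
The exponent is about $1.76$, whereas the Chernoff information is about $0.51$.

Now take $W_1=(1,0)$ and $W_2=(1-z,z)$, with $0<z<1$. To secure the payoff $2$, Player 1 must play its second action when all outputs equal the first symbol, and it may play its first action otherwise. Hence $V_k=2$ if and only if $(1-z)^k\le\frac12$. Thus the noiselessness condition in [1] is not necessary, even for $k=1$.

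**A game with ties.** Let $m=n\ge2$. Let $u_{i,i}=-1$ and $u_{i,i+1}=1$, with all other entries zero, so that $v_{\rm S}=0$. Let $W_j=\mathcal N(\zeta_j,1)$ with distinct means. The $k$ observations are equivalent to one observation with noise variance $1/k$, which is the low-noise regime of [2]. Then
$$E(u,W)=\frac12\Big(\sum_{j=1}^{n-1}|\zeta_{j+1}-\zeta_j|\Big)^2.\tag{7}$$

To prove (7), note that $\Pi_1=\{x:x_1=0\}$ and $\Pi_j=\{x:x_{j-1}\ge x_j\}$ for $j\ge2$. Under (A1), each row of $t$ has a zero. Condition (A3) then reads
$$t_{1,1}=R,\qquad t_{j,j-1}\le t_{j,j}\quad(j\ge2).$$

If $D(Q\|W_c)\le s$, the mean of $Q$ is within $\sqrt{2s}$ of $\zeta_c$. Therefore
$$D(Q\|W_d)-D(Q\|W_c)\le\tfrac12(\zeta_c-\zeta_d)^2+|\zeta_c-\zeta_d|\sqrt{2s}.$$
So (A2) implies $\sqrt{2t_{d,i}}\le\sqrt{2t_{c,i}}+|\zeta_c-\zeta_d|$. In particular $t$ is regular, and (A4) follows from (A3).

Let $\rho_i=\sum_{j=i}^{n-1}|\zeta_{j+1}-\zeta_j|$. An admissible $t$ satisfies
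$$\sqrt{2t_{j-1,j-1}}\le\sqrt{2t_{j,j}}+|\zeta_j-\zeta_{j-1}|.$$
Also, (A1) at $Q=W_n$ gives an $i$ with $\sqrt{2t_{i,i}}\le|\zeta_n-\zeta_i|\le\rho_i$. Summing yields $\sqrt{2R}\le\rho_1$.

Conversely, let $R=\rho_1^2/2$ and $\mathcal Q_i=\{Q:D(Q\|W_i)\ge\rho_i^2/2\}$. The set $\mathcal Q_n$ contains every $Q$, so fact (F6) of Appendix A provides a matrix $t$ satisfying (A1) and (A2), with $t_{j,j}\ge\rho_j^2/2$. Consider the unit-variance Gaussian whose mean is at distance $\rho_j$ from $\zeta_j$, on the side opposite to $\zeta_{j-1}$. It lies in $\mathcal Q_{j-1}$, so $t_{j,j-1}\le\rho_j^2/2$. Thus (A3) holds, and (7) follows.

If the means alternate between points near $0$ and points near $1$, the exponent (7) is close to $(n-1)^2\max_{j,l}D(W_j\|W_l)$.

## Appendix A: Auxiliary Facts

Throughout, $K$ denotes positive constants independent of $k$, and $f\asymp f'$ means $K^{-1}f\le f'\le Kf$. The density of $Q$ is $q$. Fix $D_0\in(0,\infty)$ with $D_0\le D(W_c\|W_d)$ for all distinct $c,d\in[r]$.

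**(F1) Likelihood sets.** The sets $T_c=\{y:w_c^k(y)>w_d^k(y)\text{ for all }d\in[r]\setminus\{c\}\}$ are disjoint. For some $b>0$,
$$1-W_c^k(T_c)\le\sum_{d\ne c}\Big(\int\sqrt{w_cw_d}\,d\mu\Big)^k\le re^{-2bk}.$$
Playing a point of $\Pi_c$ on $T_c$ shows that $g_k\le Ke^{-2bk}$.

**(F2) A restatement of (A2).** If $D(Q\|W_c)<\infty$, let
$$\ell_{c,d}(Q)=D(Q\|W_d)-D(Q\|W_c)=\int\log\frac{w_c}{w_d}\,dQ\in(-\infty,\infty].$$
The expression in braces in (A2) is at least $t_{c,i}$, as seen by taking $d=c$. Hence (A2) holds at $(c,i)$ if and only if, for each $\xi>0$, some $Q$ satisfies
$$D(Q\|W_c)\le t_{c,i}+\xi,\qquad\ell_{c,d}(Q)\ge t_{d,i}-t_{c,i}-\xi\quad(d\ne c).\tag{8}$$
For $\lambda\in[0,1]$, the mixture $Q_\lambda=\lambda Q+(1-\lambda)W_c$ satisfies
$$D(Q_\lambda\|W_c)\le\lambda D(Q\|W_c),\qquad\ell_{c,d}(Q_\lambda)=\lambda\ell_{c,d}(Q)+(1-\lambda)D(W_c\|W_d).\tag{9}$$

**(F3) Averaging marginals.** Let $\nu$ be a probability measure on $\mathcal Y^k$ with $\nu\le e^{ks}W_c^k$, and let $Q$ be the average of its $k$ marginals. Superadditivity and convexity of relative entropy give $kD(Q\|W_c)\le D(\nu\|W_c^k)\le ks$.

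**(F4) Limits.** Each of (A1)–(A4) is preserved when $(t,R)$ converges to a limit with $R>0$.

For (A1) and (A4), some choice of action or set recurs infinitely often. For (A2), both sides are Lipschitz in $t$. For (A3), given $s<R$, choose $s'\in(s,R)$ such that the limit matrix has no entry in $(s,s']$. Its sublevel sets at $s$ are then eventually those of the sequence at $s'$.

**(F5) Regularity.** *If $\mathcal Y$ is finite, (A2) implies regularity, so (A2) and (A3) imply (A4).*

Indeed, if $t_{c,i}=0$, the measures in (8) converge to $W_c$ as $\xi\to0$. If $W_c\ll W_d$, continuity gives $D(W_c\|W_d)\ge t_{d,i}$. Otherwise this divergence is infinite.

*For any $\mathcal Y$, if $t$ is $R$-admissible and $\theta\in(0,1)$, there is a regular $\theta R$-admissible matrix.*

To see this, take $Z_c\in\mathcal S_c$ with $Z_c\subseteq\mathcal A_t(W_c)$, and note that $t_{c,i}=0$ for $i\in Z_c$. For $0<\eta<\min\{\theta R,(1-\theta)D_0/2\}$, set
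$$t'_{c,i}=0\ \ (i\in Z_c),\qquad t'_{c,i}=\max\{\theta t_{c,i},\eta\}\ \ (i\notin Z_c).$$
Below $\theta R$, each sublevel set of row $c$ of $t'$ is either $Z_c$ or a sublevel set of row $c$ of $t$ below $R$. This gives (A3).

For $i\in Z_c$ and $d\neq c$,
$$t'_{d,i}\le\theta t_{d,i}+(1-\theta)D_0/2<D(W_c\|W_d).$$
By Pinsker's inequality and lower semicontinuity of relative entropy, for small $\eta$, the condition $D(Q\|W_c)<\eta$ implies $Z_c\subseteq\mathcal A_{t'}(Q)$. If instead $D(Q\|W_c)\ge\eta$ for all $c$, then $\mathcal A_t(Q)\subseteq\mathcal A_{t'}(Q)$. This proves (A1), (A4) and regularity.

Finally, (8) holds for $t'$ with $Q=W_c$ if $i\in Z_c$. If $i\notin Z_c$, take $Q$ satisfying (8) for $t$. Then $Q_\theta$ satisfies (8) for $t'$, by (9) and the inequality $t'_{d,i}-t'_{c,i}\le\theta(t_{d,i}-t_{c,i})+\eta$.

**(F6) Covers.** Let the sets $\mathcal Q_1,\dots,\mathcal Q_m$ cover all probability measures on $\mathcal Y$, and let
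$$t_{c,i}=\min\Big\{R,\inf_{Q\in\mathcal Q_i}D(Q\|W_c)\Big\}.$$
Then $Q\in\mathcal Q_i$ implies $i\in\mathcal A_t(Q)$, which gives (A1). Condition (A2) also holds. In (8), take a near minimizer in $\mathcal Q_i$ if $t_{c,i}<R$, and take $W_c$ otherwise.

**(F7) From approximate to exact.** Let $x$ be a stochastic matrix, let $i_c$ index a largest entry of row $c$, and let $I=\{(c,i):i\ne i_c,\ x_{c,i}>0\}$. For $\omega\in\{\pm1\}^I$, obtain $x^\omega$ by multiplying each entry in $I$ by $1+\omega_{c,i}/(2m)$ and adjusting the entries $(c,i_c)$ to keep the row sums. Since $x_{c,i_c}\ge1/m$, it holds that $x/2\le x^\omega\le3x/2$.

*If for each $\omega$ some $p^\omega\in\mathcal M_k$ satisfies $|p^\omega-x^\omega|\le x/(4m)$ entrywise, then $x\in\mathcal M_k$.*

Indeed, the restriction of $p^\omega-x$ to $I$ has sign pattern $\omega$. No linear functional is positive on all these restrictions, so a convex combination of them is zero. The same combination of the $p^\omega$ lies in the convex set $\mathcal M_k$. It agrees with $x$ on $I$ and on the zeros of $x$, and hence everywhere by the row sums.

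## Appendix B: Proof of Theorem 1

The function $\hat v$ is Lipschitz on the simplex, so it has a minimizer. A pointwise maximizing action is a best response, so an equilibrium exists.

The strategies form a convex, weak-* compact subset of $L^\infty(\mu^k)^m$. Thus $\mathcal M_k$ is convex and compact, and the minimax theorem gives (1). The set $\mathcal M_k$ contains all stochastic matrices with equal rows and is contained in $\mathcal M_{k+1}$. Together with (1) and the definition of $\bar v$, this gives the inequalities.

For finite $\mathcal Y$, the hyperplanes in (2) cut the simplex into polytopes on which $\hat v$ is affine. The minimum is attained at a vertex of one of them. ∎

## Appendix C: Proof of Theorem 2

Write $E=E(u,W)$.

**Step 1: Upper bounds on $g_k$.** Let $t$ be regular and $R$-admissible. Let $\varepsilon_k$ be as in Lemma 1, and put $\theta=1-\varepsilon_k$.

Fix $c$, and let $0=s_0<s_1<\cdots$ be the values smaller than $R$ in row $c$ of $t$. By (A3), there are points $z_l\in\Pi_c$ with supports $\{i:t_{c,i}\le s_l\}$. Let $x_c$ be the probability vector proportional to
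$$\sum_le^{-k\theta s_l}z_l+e^{-k\theta R}(1,\dots,1).$$
Then $x_{c,i}\asymp e^{-k\theta t_{c,i}}$, and $x_c$ is within distance $Ke^{-k\theta R}$ of $\Pi_c$. Lemma 1 and (1) give, for large $k$,
$$g_k\le Ke^{-k(1-\varepsilon_k)R}.\tag{10}$$
With (F5) and arbitrarily small constant $\varepsilon_k$, this proves $\liminf_k-\frac1k\log g_k\ge E$.

**Step 2: Exponents of a good strategy.** Suppose that $g_k\le e^{-kR}$ with $R>0$. Mix a maximizer in (1) with the uniform action, giving the latter weight $e^{-kR}$. Let $\delta$ be the resulting strategy and $p$ its induced matrix.

Then $p_{c,i}\ge e^{-kR}/m$, and row $p_c$ violates the inequalities defining $\Pi_c$ by at most $Ke^{-kR}$. Hoffman's theorem [15] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence some $x_c\in\Pi_c$ is within $Ke^{-kR}$ of $p_c$, and
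$$p_{c,i}\asymp x_{c,i}+e^{-kR}.$$

Write $x_c=\sum_z\lambda_zz$ as a convex combination of the vertices of $\Pi_c$, and define
$$\tau_{c,i}=-\frac1k\log p_{c,i},\qquad t_{c,i}=\min\Big\{R,\ \min_{z:\,z_i>0}-\frac1k\log\frac{\lambda_z}{\max_{z'}\lambda_{z'}}\Big\}.$$
Then
$$|t_{c,i}-\tau_{c,i}|\le K/k,\tag{11}$$
with $K$ depending only on $u$ and $W$. Each sublevel set of row $c$ of $t$ below $R$ is a nonempty union of supports of vertices. So $t$ satisfies (A3).

The matrix $\tau$ satisfies (8) with $\xi=0$. To see this, let $d\nu=\delta(i|\cdot)\,dW_c^k/p_{c,i}$, and let $Q$ be its average marginal. Fact (F3) gives $D(Q\|W_c)\le\tau_{c,i}$. Jensen's inequality gives
$$k\,\ell_{c,d}(Q)=\int\log\frac{w_c^k}{w_d^k}\,d\nu\ge-\log\int\frac{w_d^k}{w_c^k}\,d\nu\ge-\log\frac{p_{d,i}}{p_{c,i}}=k(\tau_{d,i}-\tau_{c,i}).$$

Finally, for any $Q\ll W_c$ and any real $s$, a change of measure gives
$$p_{c,i}\ge e^{-ks}\Big(\int\delta(i|y)\,dQ^k-Q^k\big[q^k>e^{ks}w_c^k\big]\Big).\tag{12}$$

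**Step 3: Proof of (3).** Fix $R>0$ such that $g_k\le e^{-kR}$ for infinitely many $k$. Along a subsequence, the matrices $t$ and $\tau$ of Step 2 converge to a common limit $t^\infty$, and $p$ converges to some $p^\infty$ with $p_c^\infty\in\Pi_c$. By (F4), $t^\infty$ satisfies (A2) and (A3).

Fix $Q$, and suppose that $\int\delta(i|y)\,dQ^k$ stays bounded away from zero along a further subsequence. The law of large numbers and (12), with any $s>D(Q\|W_c)$, give $t^\infty_{c,i}\le s$. Hence $i\in\mathcal A_{t^\infty}(Q)$.

For every $Q$, some $i$ has this property, which proves (A1). For $Q=W_c$, every $i$ in the support of $p^\infty_c$ has it, which proves (A4). Thus $R\le E$.

It follows that $\limsup_k-\frac1k\log g_k\le E$, and (F1) gives $E>0$. Together with Step 1, this proves (3).

**Step 4: The upper bound on $g_k$ in (4).** Let $\mathcal Y$ be finite and $E<\infty$. By (F4) and (F5), there is a regular $E$-admissible matrix.

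Suppose that $B_k=(\log g_k+kE)/\sqrt k$ tends to infinity along a subsequence. Take $\varepsilon_k=\min\{\frac12,\sqrt{B_k/k}\}$ along that subsequence and $\varepsilon_k=\frac12$ elsewhere. Then (10) gives $B_k\le E\sqrt{B_k}+o(1)$, a contradiction. So $B_k$ is bounded above.

**Step 5: The lower bound on $g_k$ in (4).** Keep the assumptions of Step 4. Apply Step 2 with $R=R_k=-\frac1k\log g_k$, which tends to $E$. Put $h=k^{-1/2}$.

On bounded intervals of $[0,\infty)$, it holds that $z\log^2z\le K(z\log z-z+1)$. Therefore, for $Q\ll W_c$, the variance of $\log(q/w_c)$ under $Q$ is at most $KD(Q\|W_c)$.

Given $Q$, choose $i$ with $\int\delta(i|y)\,dQ^k\ge1/m$. For each $c$ with $D=D(Q\|W_c)<\infty$, apply Chebyshev's inequality in (12) with $s=D+h\sqrt{2mKD}$. This gives $\tau_{c,i}\le s+h^2\log(2m)$. By (11), there is a constant $K_1$, independent of $k$ and $Q$, such that $|\sqrt t-\sqrt\tau|\le K_1h$ entrywise and, for this $i$,
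$$\sqrt{t_{c,i}}\le\sqrt{D(Q\|W_c)}+K_1h\quad\text{for all }c.\tag{13}$$

Let $\psi(s)=\big((\sqrt s-K_1h)^+\big)^2$ and $\theta=1-K_2h$, where $K_2>0$ is chosen below. Set
$$t'_{c,i}=\theta\psi(t_{c,i}),\qquad R'=\theta\psi(R_k)=R_k-O(h).$$
For large $k$, the matrix $t'$ satisfies (A1) by (13). It satisfies (A3) at rate $R'$ because $\theta\psi$ is continuous, nondecreasing and zero at zero. Also,
$$0\le\tau_{c,i}-\psi(t_{c,i})\le4K_1h\sqrt{\tau_{c,i}}.\tag{14}$$

To check (A2) at $(c,i)$, take the measure $Q$ found in Step 2 for $\tau$. Let $\lambda=\psi(t_{c,i})/\tau_{c,i}$, with $\lambda=1$ if $\tau_{c,i}=0$. By (9), $D(Q_{\theta\lambda}\|W_c)\le t'_{c,i}$.

Let $d\ne c$. If $W_c\not\ll W_d$, then $\ell_{c,d}(Q_{\theta\lambda})=\infty$. Otherwise, write $\ell=\ell_{c,d}$. Pinsker's inequality gives $|\ell(Q)-\ell(W_c)|\le K\sqrt{\tau_{c,i}}$, and (14) gives $(1-\lambda)\sqrt{\tau_{c,i}}\le4K_1h$. Using (14) again and the boundedness of $\tau$,
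$$\begin{aligned}\ell(Q_{\theta\lambda})&=\theta\ell(Q)+(1-\theta)\ell(W_c)-\theta(1-\lambda)\big(\ell(Q)-\ell(W_c)\big)\\&\ge t'_{d,i}-t'_{c,i}+K_2D_0h-Kh,\end{aligned}$$
where $K$ does not depend on $K_2$. Choosing $K_2\ge K/D_0$ proves (A2), and (A4) follows from (F5).

Thus $E\ge R'=R_k-O(h)$, that is, $\log g_k\ge-kE-O(\sqrt k)$. This completes (4). The case $E=\infty$ is proved in Appendix G. ∎

## Appendix D: Proof of Corollary 1

For $l\in\mathcal J^\star$, the family $\mathcal S_l$ consists of the nonempty subsets of $\{i:u_{i,l}=v_{\rm S}\}$. For $j\notin\mathcal J^\star$, the family $\mathcal S_j$ consists of the sets containing some $i$ with $u_{i,j}>v_{\rm S}$.

Let $t$ be $R$-admissible. By (A3), $t_{l,i}=R$ whenever $l\in\mathcal J^\star$ and $u_{i,l}<v_{\rm S}$. Hence $i\in\mathcal A_t(Q)$ implies $\Gamma_i(Q)\ge R$. Conditions (A1) and (A4) now show that both terms in (5) are at least $R$.

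Conversely, let $R\in(0,\infty)$ be at most the right side of (5). The sets $\mathcal Q_i=\{Q:\Gamma_i(Q)\ge R\}$ form a cover. Take $t$ from (F6).

For $j\notin\mathcal J^\star$, the measure $W_j$ lies in some $\mathcal Q_i$ with $u_{i,j}>v_{\rm S}$. For $l\in\mathcal J^\star$, the measure $W_l$ lies in some $\mathcal Q_i$, and necessarily $u_{i,l}=v_{\rm S}$. Moreover, $t_{l,i'}=R$ whenever $u_{i',l}<v_{\rm S}$. These facts give (A3) and (A4). ∎

## Appendix E: Proof of Theorem 3

The set $\mathcal J$ is nonempty, since otherwise row $i^\star$ would guarantee $v_{\rm S}$. For $j\in\mathcal J$, let $\beta_j(\alpha)$ be the least acceptance probability under $W_{j^\star}^k$ of a randomized test whose acceptance probability under $W_j^k$ is at least $\alpha$.

Strassen's theorem ([16]; see also [17, Ch. 2]) states that, for fixed $\alpha\in(0,1)$,
$$\log\beta_j(\alpha)=-kD_j+\sqrt k\,\sigma_j\Phi^{-1}(\alpha)-\tfrac12\log k+O(1).$$
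It therefore suffices to show that $g_k\asymp\max_{j\in\mathcal J}\beta_j(\alpha_j)$.

The function $\beta_j$ is convex and nondecreasing. For a fixed $\alpha'\in(\alpha_j,1)$, its slope near $\alpha_j$ is at most $K\beta_j(\alpha')\le e^{O(\sqrt k)}\beta_j(\alpha_j)$. So an exponentially small change in $\alpha_j$ changes $\beta_j(\alpha_j)$ by a factor $1+o(1)$.

*Lower bound.* Take a maximizer in (1), and regard playing an action other than $i^\star$ as acceptance. Column $j^\star$ forces the acceptance probability under $W^k_{j^\star}$ to be at most $Kg_k$. Column $j\in\mathcal J$ forces it to be at least $\alpha_j-Kg_k$ under $W_j^k$. Hence, by (F1),
$$Kg_k\ge\beta_j(\alpha_j-Kg_k)=(1-o(1))\beta_j(\alpha_j).$$

*Upper bound.* On $T_j$, for $j\in\mathcal J$, run the optimal test at level $\alpha_j+e^{-bk}$, and play the best reply to $j$ if it accepts. In all other cases, play $i^\star$.

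Against $j\in\mathcal J$, the payoff is at least $v_{\rm S}+K^{-1}e^{-bk}-Ke^{-2bk}$. Against $j\notin\mathcal J\cup\{j^\star\}$, it tends to $u_{i^\star,j}>v_{\rm S}$. Both exceed $v_{\rm S}$ for large $k$. Against $j^\star$, it is at least $v_{\rm S}-K\sum_{j\in\mathcal J}\beta_j(\alpha_j+e^{-bk})$. ∎

## Appendix F: Proof of Lemma 1

Write $\varepsilon=\varepsilon_k$ and $\theta=1-\varepsilon$. It suffices to construct $p\in\mathcal M_k$ with $p_{c,i}=(1+o(1))x_{c,i}$, uniformly over the matrices $x$ satisfying (6). Applying this to the matrices $x^\omega$, with $2L$ in place of $L$, and using (F7) then proves the lemma.

**Step 1: A default action.** Let $i_0(y)$ be the least minimizer of $i\mapsto\max_de^{kt_{d,i}}w_d^k(y)$. For $\phi:[m]\to[r]$, let
$$H_\phi=\min_ie^{kt_{\phi(i),i}}w^k_{\phi(i)},\qquad Z_\phi=\int H_\phi\,d\mu^k.$$
If $Z_\phi>0$, apply (F3) to the density $H_\phi/Z_\phi$. This gives a measure $Q$ with
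$$D(Q\|W_{\phi(i)})\le t_{\phi(i),i}-\tfrac1k\log Z_\phi\quad\text{for all }i.$$
Taking $i\in\mathcal A_t(Q)$ shows that $Z_\phi\le1$.

As in [9], exchange the minimum and the maximum: $\min_i\max_de^{kt_{d,i}}w_d^k=\max_\phi H_\phi$. On the set $\{i_0=i\}$, this function is at least $e^{kt_{c,i}}w_c^k$. Therefore
$$W_c^k[i_0=i]\le r^me^{-kt_{c,i}}.\tag{15}$$
The right side is $o(x_{c,i})$ whenever $t_{c,i}>0$.

**Step 2: One test for each pair $(c,i)$.** Let $a\in(0,D_0]$ be a lower bound on the positive entries of $t$, and let $A\ge a$ be an upper bound on all entries. Put $\kappa=a/(2A)$ and $\gamma=\kappa a/3$.

If $t_{c,i}>0$, take a measure satisfying (8) with $\xi=\gamma\varepsilon$, and mix it as in (9) with $\lambda=\theta-\kappa\varepsilon$. Call the result $Q$. Since $\kappa a=3\gamma$ and $a-\kappa A=a/2\ge3\gamma$,
$$D(Q\|W_c)\le\theta t_{c,i}-2\gamma\varepsilon,\qquad\ell_{c,d}(Q)\ge\theta(t_{d,i}-t_{c,i})+2\gamma\varepsilon\quad(d\ne c).\tag{16}$$
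Let $B_{c,i}$ be the set on which $w_c^k>0$,
$$q^k\le e^{k(\theta t_{c,i}-\gamma\varepsilon)}w_c^k,\qquad\text{and}\qquad w_d^k\le e^{-k(\theta(t_{d,i}-t_{c,i})+\gamma\varepsilon)}w_c^k\quad(d\ne c).\tag{17}$$

If $t_{c,i}=0$, take $Q=W_c$ and omit the first inequality in both (16) and (17). The second inequality in (16) still holds, since regularity gives $D(W_c\|W_d)\ge\theta t_{d,i}+\varepsilon a$. In this case, $B_{c,i}\subseteq T_c$.

In both cases, $Q^k(B_{c,i})\to1$. For constant $\varepsilon$, the measure $Q$ is fixed, and this is the law of large numbers, with the mean $+\infty$ allowed.

For finite $\mathcal Y$ and varying $\varepsilon$, Chebyshev's inequality applies, because $k\varepsilon^2\to\infty$ and the log-likelihood ratios have uniformly bounded variances. The exception is a class $d$ with $W_c\not\ll W_d$. There, $Q\ge\varepsilon W_c$ and $k\varepsilon\to\infty$, so $w_d^k=0$ with probability tending to one.

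Let $f_{c,i}=(q^k/w_c^k)\mathbf 1_{B_{c,i}}$. By (6) and (17), for $d\ne c$,
$$\int f_{c,i}\,dW_c^k=1-o(1),\qquad x_{c,i}\int f_{c,i}\,dW_d^k\le L^2e^{-k\gamma\varepsilon}x_{d,i}.\tag{18}$$
If $t_{c,i}>0$, then $x_{c,i}f_{c,i}\le Le^{-k\gamma\varepsilon}$. If $t_{c,i}=0$, then $f_{c,i}\le\mathbf 1_{T_c}$. Since the sets $T_c$ are disjoint,
$$F(y)=\sum_{c,i}x_{c,i}f_{c,i}(y)\le1+o(1)$$
uniformly in $y$.

**Step 3: The strategy.** Define
$$\delta(i|y)=\frac{\sum_cx_{c,i}f_{c,i}(y)+(1-F(y))^+\,\mathbf 1\{i=i_0(y)\}}{\max\{1,F(y)\}},$$
and let $p$ be its induced matrix. By (18), $p_{c,i}\ge(1-o(1))x_{c,i}$ for all $(c,i)$.

If $t_{c,i}>0$, then (15) and (18) give $p_{c,i}\le(1+o(1))x_{c,i}$. If $t_{c,i}=0$, then $x_{c,i}\ge1/L$, and the same upper bound follows from the lower bounds on the other entries of row $c$. ∎

## Appendix G: Proof of Theorem 4

**(a) implies (b).** By (1), some $\delta$ induces a matrix $p$ with $p_c\in\Pi_c$ for all $c$. Let $S_c$ be the support of $p_c$. If $W_c\ll W_d$, then $W_c^k\ll W_d^k$, so $S_c\subseteq S_d$.

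For $N\subseteq[r]$, let $\mathcal Y_N$ be the set of $y\in\mathcal Y$ with $\{c:w_c(y)>0\}=N$. If $\mu(\mathcal Y_N)>0$, some $i$ satisfies $\int_{\mathcal Y_N^k}\delta(i|y)\,d\mu^k>0$. This $i$ belongs to $S_c$ for all $c\in N$.

**(b) implies (a).** Choose $x_c\in\Pi_c$ with support $S_c$, and let $x^\omega$ be as in (F7). For $y\in\mathcal Y^k$, let $N(y)=\{d:w_d^k(y)>0\}$.

If $y\in T_c$ and $N(y)\subseteq\{d:W_c\ll W_d\}$, play $x_c^\omega$. If there is no such $c$, play the least element of $\bigcap_{d\in N(y)}S_d$, which is nonempty almost everywhere.

Under $W_d^k$, only actions in $S_d$ are played. Under $W_c^k$, the mixture $x_c^\omega$ is used with probability tending to one. This follows from (F1) and the fact that $W_c[w_d=0]>0$ whenever $W_c\not\ll W_d$. The induced matrices thus converge to $x^\omega$ and vanish wherever $x$ does. By (F7), $x\in\mathcal M_k$ for large $k$, so $V_k=\bar v$.

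**Finite alphabets.** By (3), statement (a) implies $E(u,W)=\infty$. Conversely, suppose that $E(u,W)=\infty$. Let $e^{-M}$ be the smallest positive transition probability of $W$. Then $D(Q\|W_c)\le M$ whenever $Q\ll W_c$.

Take an $R$-admissible $t$ with $R>mr(M+1)$. Since $t$ has $mr$ entries, there is $s\in[0,mr(M+1)]$ such that no entry lies in $(s,s+M+1]$. Let $S_c=\{i:t_{c,i}\le s\}$, which belongs to $\mathcal S_c$.

If $i\in S_c$ and $W_c\ll W_d$, then (8) with $\xi=1$ gives $t_{d,i}\le s+M+1$, so $i\in S_d$. For $y\in\mathcal Y$, condition (A1) applied to the point mass at $y$ gives an $i$ with $t_{c,i}\le M$ whenever $W_c(y)>0$. This $i$ belongs to each such $S_c$. Hence (b) holds. ∎
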